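\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,parskip,enumerate}
\usepackage{url,hyperref}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Pandora with Inaccurate Priors: Sharp Dimension-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If each of the $n$ priors in the Pandora's box problem has Kolmogorov error at most $\epsilon$, the utility of the optimal algorithm is known to change by $O(n\epsilon)$. We remove the dependence on $n$ by measuring the largest Kolmogorov error $\eta\le n\epsilon$ in the maximum of a set of boxes. For every $\eta\in(0,1)$ we determine the exact worst-case loss, gain and regret. The regret is $(2e+O(\eta))\eta$, and no algorithm has a better leading constant. The results extend to arbitrary history-dependent opening costs and to selection in a matroid of rank $k$. The same analysis shows that $\Theta(k(n+\log(1/\delta))/\alpha^2)$ samples are necessary and sufficient for regret $\alpha$ with probability $1-\delta$. For $k=1$ this removes the extra logarithmic factors from the known bounds.
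\end{abstract}

\section{Introduction}

In the Pandora's box problem, a searcher faces $n$ closed boxes. Box $i$ holds a value $X_i$, drawn independently from a distribution $D_i$, and looking inside costs $c_i\ge 0$. The searcher knows the distributions and the costs. She opens boxes one at a time, choosing each in light of what she has seen, and eventually stops and keeps the best value found. If $O$ is the set of boxes she opened, her utility is
\[
    \max_{i\in O}X_i-\sum_{i\in O}c_i,
\]
where an empty maximum is $0$.

Optimal play is described by one number per box. The \emph{reservation price} $\sigma_i$ solves $\E\pos{X_i-\sigma_i}=c_i$, where $\pos{x}=\max\{x,0\}$.

\begin{lemma}[Weitzman~\cite{weitzman}]\label{lm:weitzman}
    For every set of closed boxes and every best value $y$ found so far, the following action is optimal. Stop if $y$ exceeds the reservation price of every closed box, and otherwise open a closed box of largest reservation price.
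\end{lemma}

The problem has been extended to selecting several boxes under a matroid constraint~\cite{kww,singla}, to order constraints~\cite{order}, and to combinatorial costs~\cite{combcost}; see~\cite{survey} for a survey. Inaccurate priors were studied for prophet inequalities by D\"utting and Kesselheim~\cite{dk} and for auctions by Brustle, Cai and Daskalakis~\cite{bcd}. For Pandora's box with values in $[0,1]$, Banihashem et al.~\cite{source} proved that moving each prior by $\epsilon$ in Kolmogorov distance changes the utility of Weitzman's algorithm by $O(n\epsilon)$. They deduced the same bound on its regret.

Finer stability estimates appear in work on learning. Agarwal et al.~\cite{agnz} weight the error of each box by the probability that it is opened. Liu et al.~\cite{liu} also bound the influence of a box at a value level by the probability that no earlier box has exceeded that level. Their estimate is the closest antecedent of our analysis. Hu and Ghuge~\cite{hg} and Zhuo and Nagarajan~\cite{zn} prove stability bounds in Hellinger distance. These scale with the range of the utility, and hence with the total cost of the boxes. Guo et al.~\cite{ghtz} and Fu and Lin~\cite{fl} show that $\widetilde O(n/\alpha^2)$ samples per box suffice for regret $\alpha$, which is tight up to logarithmic factors~\cite{ghtz}. Boodaghians et al.~\cite{order} obtain a near-linear sample bound for tree constraints and a polynomial one for general order constraints.

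We ask exactly how much an inaccurate prior can cost. If only the per-box error $\epsilon$ is known, the answer is $n\epsilon$ (Corollary~\ref{cor:marginal}), so a substantially better bound needs a finer measure of error. We use the largest Kolmogorov error $\eta$ in the distribution of $\max_{i\in S}X_i$, over all sets $S$ of boxes. It lies between $\epsilon$ and $n\epsilon$. Our results for the classical problem are as follows.
\begin{itemize}
    \item The utility of Weitzman's algorithm falls by at most the number $r$ that solves $r(1+r)^{-1-1/r}=\eta$. It rises by at most $1-(1-b)^2e^b$, where $be^{b-1}=\eta$. Both quantities are $e\eta+O(\eta^2)$, whatever the costs and the number of boxes, and the regret is at most their sum (Theorem~\ref{thm:main} and Corollary~\ref{cor:regret}).
    \item All three bounds are exact for every $\eta\in(0,1)$. No algorithm improves the leading constant $2e$ of the regret, even if it is randomized and knows $\eta$ (Theorem~\ref{thm:tight}).
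    \item The sample complexity is $\Theta((n+\log(1/\delta))/\alpha^2)$, and Weitzman's algorithm for the empirical distributions attains it (Theorem~\ref{thm:samples}).
\end{itemize}
We prove these results in a model that contains all three extensions mentioned above, with the optimal dependence on the rank of the matroid. The main new step is Lemma~\ref{lm:split}. It splits the errors of all boxes into one common multiplicative error and additive errors of small total mass, with an exact trade-off between the two.

\section{Preliminaries and notation}

All distributions are supported on $[0,1]$ and may have atoms. The boxes are always independent. We write $\bD=(D_1,\dots,D_n)$ for the prior on which an algorithm is based and $\bD'$ for the true distributions. Letting $F_D$ denote the CDF of $D$, we set
\[
    p_i(z)=1-F_{D_i}(z),\qquad q_i(z)=1-F_{D'_i}(z).
\]

A \emph{state} is a pair $(s,x)$, where $s$ is the sequence of boxes opened so far and $x$ lists their values. Opening box $i$ next costs $c(s,i)\in[0,\infty]$, with $\infty$ marking a forbidden move. Thus costs may depend arbitrarily on which boxes were opened and in what order, but not on their values. They are \emph{additive} if $c(s,i)=c_i$.

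An algorithm may stop at any time. It then keeps a most valuable set of opened boxes that is independent in a fixed matroid of rank $k\ge1$ on $[n]$. Let $O_z$ be the set of opened boxes with value above $z$. By the optimality of the matroid greedy algorithm, the value kept is
\begin{equation}\label{eq:layers}
    f(s,x)=\int_0^1\rk(O_z)\,dz.
\end{equation}
The classical problem has additive costs and the uniform matroid of rank one. There, the condition $i\notin\spn(O_z)$ used below just says that no value above $z$ has been seen.

We write $W_\rho(\bD)$ for the expected utility of a possibly randomized algorithm $\rho$ under $\bD$, and $\OPT(\bD)$ for its maximum over $\rho$. The \emph{regret} of $\rho$ is $\OPT(\bD')-W_\rho(\bD')$. The value function of the prior is defined by backward induction:
\begin{equation}\label{eq:bellman}
    V(s,x)=\max\Big\{f(s,x),\ \max_{i\notin s}\big(\E_{X\sim D_i}V(si,(x,X))-c(s,i)\big)\Big\}.
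\end{equation}
At the initial state it equals $\OPT(\bD)$. An algorithm is \emph{$\bD$-optimal} if it takes a maximizing action in~\eqref{eq:bellman} at every state, including states that cannot occur under $\bD$. In the classical problem, the algorithm $\alg_\sigma$ of Lemma~\ref{lm:weitzman} is $\bD$-optimal. (We give a free box the price $\sigma_i=1$. With additive costs, opening a free box is always optimal.)

The Kolmogorov distance is $d_K(D,D')=\sup_z|F_D(z)-F_{D'}(z)|$. Applying it to the maximum of each set of boxes gives
\[
    \dmax(\bD,\bD')=\max_{S\subseteq[n]}\ \sup_{z}\Big|\prod_{i\in S}F_{D_i}(z)-\prod_{i\in S}F_{D'_i}(z)\Big|.
\]
Taking singletons for the first inequality, and changing one factor at a time for the second, we get
\[
    \max_i d_K(D_i,D'_i)\le \dmax(\bD,\bD')\le\sum_i d_K(D_i,D'_i).
\]
Also, $\dmax$ is at most the total variation distance between the joint distributions.

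Our bounds are expressed through two functions of $\eta\in(0,1)$. For $r>0$, let
\[
    \psi(r)=\max_{a\in[0,1]}\big(a-a^{1+r}\big)=r(1+r)^{-1-1/r}.
\]
The maximum is attained at $a=(1+r)^{-1/r}$. The function $\psi$ is continuous and increases strictly from $0$ to $1$. We denote its inverse by $\phi$. Next, let
\begin{align*}
    R(\eta)&=\big\{(\beta,\lambda):\ \beta\ge1,\ \lambda\ge0,\ a-e^{-\lambda}a^\beta\le\eta\ \text{ for all } a\in[0,1]\big\},\\
    \gamma_k(\eta)&=\max_{(\beta,\lambda)\in R(\eta)}\Big(k-\frac{\E\pos{k-\Poi(\lambda)}}{\beta}\Big),
\end{align*}
where $\Poi(\lambda)$ is a Poisson variable of mean $\lambda$. The set $R(\eta)$ is closed, and it is nonempty and bounded by Lemma~\ref{lm:functions}, so the maximum exists. That lemma also gives a closed form for $\gamma_1$ and shows that $k\phi(\eta)$ and $\gamma_k(\eta)$ are both $(e+O(\eta))k\eta$ as $\eta\to0$.

\section{Main result}

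Let $\pi$ be any $\bD$-optimal algorithm. For the classical problem, take $k=1$ and $\pi=\alg_\sigma$. The next theorem bounds the effect of running $\pi$ on $\bD'$ in terms that involve neither $n$ nor the costs.

\begin{theorem}\label{thm:main}
    Assume that $\dmax(\bD,\bD')\le\eta$, where $\eta\in(0,1)$. Then
    \[
        -k\phi(\eta)\ \le\ W_\pi(\bD')-W_\pi(\bD)\ \le\ \OPT(\bD')-\OPT(\bD)\ \le\ \gamma_k(\eta).
    \]
    In particular, $|W_\pi(\bD')-W_\pi(\bD)|\le5k\eta$ whenever $\eta\le1/4$.
\end{theorem}

The improvement over $n\epsilon$ can be a factor of order $n$. For example, let the $D_i$ be arbitrary continuous distributions and let $F_{D'_i}=F_{D_i}^{1+r}$. Then every box has error $\epsilon=\psi(r)$, and $\dmax(\bD,\bD')=\epsilon$ as well.

Since the theorem controls both the algorithm and the benchmark, it also bounds the regret from trusting the prior.

\begin{corollary}\label{cor:regret}
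    Under the assumption of Theorem~\ref{thm:main},
    \[
        0\le\OPT(\bD')-W_\pi(\bD')\le k\phi(\eta)+\gamma_k(\eta).
    \]
    The right-hand side is $(2e+O(\eta))k\eta$ as $\eta\to0$.
\end{corollary}
\begin{proof}
    Because $W_\pi(\bD)=\OPT(\bD)$, the regret equals
    \[
        \big(\OPT(\bD')-\OPT(\bD)\big)+\big(W_\pi(\bD)-W_\pi(\bD')\big).
    \]
    Apply Theorem~\ref{thm:main} to each term. The expansion follows from Lemma~\ref{lm:functions}.
\end{proof}

The proof of Theorem~\ref{thm:main} starts by reducing the problem to a single value level $z$. The two lemmas that do so follow the Lipschitz arguments of~\cite{source,liu} and the usual telescoping of value functions~\cite{kl}. We derive them from~\eqref{eq:bellman} alone, so they need no index structure.

\begin{lemma}\label{lm:slope}
    Fix a state $(s,x)$, with level sets $O_z$, and a box $i\notin s$. The function $g(v)=V(si,(x,v))$ is Lipschitz on $[0,1]$, and for almost every $z$,
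    \[
        0\le g'(z)\le\ind{i\notin\spn(O_z)}.
    \]
\end{lemma}
\begin{proof}
    Fix $v\le v'$ and put $B=\int_v^{v'}\ind{i\notin\spn(O_z)}\,dz$. It suffices to prove that $g(v')-g(v)\in[0,B]$.

    Consider any state that extends $(si,(x,v))$ by further boxes and values, and raise the value of box $i$ to $v'$. Let $H_z\supseteq O_z$ be the set of opened boxes other than $i$ with value above $z$ in this state. By~\eqref{eq:layers}, the function $f$ increases by
    \[
        \int_v^{v'}\ind{i\notin\spn(H_z)}\,dz\in[0,B].
    \]
    The property of increasing by an amount in $[0,B]$ is preserved by taking expectations, subtracting a fixed cost, and taking maxima. Backward induction in~\eqref{eq:bellman} shows that $V$ has this property at every such state, and in particular at $(si,(x,v))$.
\end{proof}

Now run an algorithm $\rho$ on values $X_i\sim D'_i$. Let $A_i(z)$ be the event that it opens box $i$ from a state in which $i\notin\spn(O_z)$, and let $w_i(z)=\Pr[A_i(z)]$. Whether box $i$ is opened, and from which state, is determined by the other values and the internal randomness of $\rho$. Hence $A_i(z)$ is independent of $X_i$. Whenever $A_i(z)$ occurs and $X_i>z$, the rank of $O_z$ grows by one. It follows that
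\begin{equation}\label{eq:budget}
    \sum_i\ind{A_i(z)\text{ and }X_i>z}\le k,
    \qquad\text{and therefore}\qquad
    \sum_i w_i(z)q_i(z)\le k.
\end{equation}

\begin{lemma}\label{lm:compare}
    Every algorithm $\rho$ satisfies
    \begin{equation}\label{eq:gain}
        W_\rho(\bD')-\OPT(\bD)\le\int_0^1\sum_i w_i(z)\pos{q_i(z)-p_i(z)}dz.
    \end{equation}
    If $\rho$ is $\bD$-optimal, then also
    \begin{equation}\label{eq:loss}
        \OPT(\bD)-W_\rho(\bD')\le\int_0^1\sum_i w_i(z)\pos{p_i(z)-q_i(z)}dz.
    \end{equation}
\end{lemma}
\begin{proof}
    For each opened box $i$, let $T_i$ be the state from which it is opened, $C_i$ the cost paid, and $g_i$ the function of Lemma~\ref{lm:slope} at $T_i$. If $T$ is the final state, telescoping gives
    \[
        V(T)-\sum_{i\text{ opened}}C_i-\OPT(\bD)=\sum_{i\text{ opened}}\big(g_i(X_i)-C_i-V(T_i)\big).
    \]
    By~\eqref{eq:bellman}, we have $f(T)\le V(T)$ and $C_i+V(T_i)\ge\int g_i\,dD_i$. Both are equalities if $\rho$ is $\bD$-optimal. Taking expectations and using the independence noted above,
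    \[
        W_\rho(\bD')-\OPT(\bD)\le\sum_i\E\Big[\ind{i\text{ opened}}\Big(\int g_i\,dD'_i-\int g_i\,dD_i\Big)\Big],
    \]
    with equality if $\rho$ is $\bD$-optimal. The inner difference is $\int_0^1g_i'(z)\,(q_i(z)-p_i(z))\,dz$. When $i$ is opened, Lemma~\ref{lm:slope} gives $0\le g'_i(z)\le\ind{A_i(z)}$ for almost every $z$. Both claims follow.
\end{proof}

This already settles the worst case under the per-box assumption of~\cite{source}.

\begin{corollary}\label{cor:marginal}
    If $d_K(D_i,D'_i)\le\epsilon$ for all $i$, then $|W_\pi(\bD')-W_\pi(\bD)|$ and the regret of $\pi$ are both at most $n\epsilon$. Neither bound can be improved for any $n$ and $\epsilon\in(0,1]$, even in the classical problem.
\end{corollary}
\begin{proof}
    Use $w_i(z)\le1$ in Lemma~\ref{lm:compare}. For the regret, add~\eqref{eq:gain} for a $\bD'$-optimal algorithm to~\eqref{eq:loss} for $\pi$, and note that the two positive parts sum to $|p_i(z)-q_i(z)|\le\epsilon$.

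    For tightness, let each prior put mass $\epsilon$ on $1$ and the rest on $0$, let each cost be $c<\epsilon$, and let every true value be $0$. Then $\pi$ opens every box, so $W_\pi(\bD')=-nc$, while $W_\pi(\bD)\ge0$ and $\OPT(\bD')=0$. Let $c\to\epsilon$.
\end{proof}

To remove the factor $n$, we use~\eqref{eq:budget}, which makes a multiplicative error harmless however many boxes share it. The next lemma shows that closeness in $\dmax$ makes the error multiplicative up to a small remainder.

\begin{lemma}\label{lm:split}
    Let $\eta\in(0,1)$, and let $u,v\in[0,1]^n$ satisfy
    \[
        \prod_{i\in S}(1-u_i)-\prod_{i\in S}(1-v_i)\le\eta\qquad\text{for all }S\subseteq[n].
    \]
    Then there is a pair $(\beta,\lambda)\in R(\eta)$ such that the numbers $y_i=\pos{v_i-\beta u_i}$ satisfy $\prod_i(1-y_i)=e^{-\lambda}$.
\end{lemma}
\begin{proof}
    An index with $v_i\le u_i$ has $y_i=0$ for every $\beta\ge1$, so we may discard it. The remaining indices have $u_i<v_i\le1$. Singleton sets $S$ show that $y_i\le\eta$ for every $\beta\ge1$.

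    We move $\beta$ and a vector $\xi\in[0,1]^n$ along a continuous path. Start with $\beta=1$ and all $\xi_i=1$, and increase $\beta$. Whenever $\beta$ reaches a ratio $v_i/u_i$ with $u_i>0$, hold $\beta$ fixed, lower $\xi_i$ continuously to $0$ for every index with that ratio, and then resume. Along the path, $\xi_i=1$ if $v_i>\beta u_i$, and $\xi_i=0$ if $v_i<\beta u_i$. So at all times
    \[
        \xi_iv_i=\beta\xi_iu_i+y_i.
    \]
    Together with Bernoulli's inequality, this gives
    \begin{equation}\label{eq:bernoulli}
        1-\xi_iv_i\le(1-y_i)(1-\beta\xi_iu_i)\le(1-y_i)(1-\xi_iu_i)^\beta.
    \end{equation}
    Put $a=\prod_i(1-\xi_iu_i)>0$ and $Y=\prod_i(1-y_i)\ge(1-\eta)^n$. Average the hypothesis over a random set $S$ that contains each $i$ independently with probability $\xi_i$. By~\eqref{eq:bernoulli}, at every point of the path,
    \begin{equation}\label{eq:onepoint}
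        \eta\ge a-\prod_i(1-\xi_iv_i)\ge a-Ya^\beta.
    \end{equation}

    The quantity $\beta Ya^{\beta-1}$ varies continuously along the path. It starts at $Y\le1$. Once $\beta$ has passed all the finite ratios we have $a=1$, so the quantity tends to infinity. Choose a point at which it equals $1$. There, the concave function $t\mapsto t-Yt^\beta$ has derivative zero at $t=a$. Its maximum on $[0,1]$ is therefore $a-Ya^\beta$, which is at most $\eta$ by~\eqref{eq:onepoint}. Thus $(\beta,-\ln Y)\in R(\eta)$.
\end{proof}

We also need some facts about the region $R(\eta)$.

\begin{lemma}\label{lm:functions}
    Let $\eta\in(0,1)$ and $r=\phi(\eta)$.
    \begin{enumerate}[(i)]
        \item We have $(1+r,0)\in R(\eta)$, and every $(\beta,\lambda)\in R(\eta)$ satisfies $\beta-1+\lambda\le r$.
        \item We have $r\ge e\eta$. If $\eta<1/e$, then $r\le-\ln(1-e\eta)$. If $\eta\le1/4$, then $r\le5\eta$.
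        \item We have $\gamma_1(\eta)=1-(1-b)^2e^b$, where $b\in(0,1)$ solves $be^{b-1}=\eta$.
        \item We have $kr/(1+r)\le\gamma_k(\eta)\le k\gamma_1(\eta)\le ek\eta$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i) The first claim is the definition of $\phi$. For the second, let $t=\ln(1+r)/r\in(0,1)$ and $a=e^{-t}$. Then $a-a^{1+r}=\eta\ge a-e^{-\lambda}a^\beta$. Taking logarithms gives $\lambda+t\beta\le t(1+r)$, so $\beta-1+\lambda\le\beta-1+\lambda/t\le r$.

    (ii) We have $\eta=\max_{t\ge0}e^{-t}(1-e^{-rt})$. This is at most $r\max_t te^{-t}=r/e$, and taking $t=1$ shows that it is at least $(1-e^{-r})/e$. The last claim holds because $-\ln(1-e\eta)$ is convex in $\eta$, vanishes at $0$, and is less than $5/4$ at $1/4$.

    (iii) Let $(\beta,\lambda)\in R(\eta)$, and let $t\ge0$ satisfy $e^{-t}\ge\eta$. The constraint at $a=e^{-t}$ and the inequality $e^{t\beta}\ge et\beta$ give
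    \begin{equation}\label{eq:dual}
        \frac{e^{-\lambda}}{\beta}\ge\frac{(e^{-t}-\eta)e^{t\beta}}{\beta}\ge et\,(e^{-t}-\eta).
    \end{equation}
    At $t=1-b$, the right-hand side is $(1-b)^2e^b$. The left-hand side takes this value when $\beta=1/(1-b)$ and $e^{-\lambda}=(1-b)e^b\le1$. That pair lies in $R(\eta)$, since the concave function $a-e^{-\lambda}a^\beta$ then has derivative $0$ and value $\eta$ at $a=e^{b-1}$.

    (iv) The first inequality comes from the pair $(1+r,0)$. The second follows from $\E\pos{k-\Poi(\lambda)}\ge ke^{-\lambda}$. The third is trivial if $\eta>1/e$, and otherwise follows from~\eqref{eq:dual} at $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    The middle inequality holds because $W_\pi(\bD)=\OPT(\bD)$. For the outer ones, we bound the integrands of Lemma~\ref{lm:compare}. Fix $z$ and omit it from the notation. The assumption on $\dmax$ lets us apply Lemma~\ref{lm:split} with either $(u,v)=(q,p)$ or $(u,v)=(p,q)$.

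    First take $(u,v)=(q,p)$. Then $\pos{p_i-q_i}\le(\beta-1)q_i+y_i$ and $\sum_iy_i\le-\sum_i\ln(1-y_i)=\lambda$. By~\eqref{eq:budget} and Lemma~\ref{lm:functions}(i),
    \[
        \sum_iw_i\pos{p_i-q_i}\le k(\beta-1)+\lambda\le k\phi(\eta).
    \]
    Inequality~\eqref{eq:loss} for $\pi$ now gives the lower bound.

    Next take $(u,v)=(p,q)$, so that $y_i=\pos{q_i-\beta p_i}\le q_i$ and
    \begin{equation}\label{eq:splitgain}
        \pos{q_i-p_i}\le\Big(1-\frac1\beta\Big)q_i+\frac{y_i}{\beta}.
    \end{equation}
    If $X_i>z$, \emph{mark} box $i$ with probability $y_i/q_i$, using a fresh coin that the algorithm does not see. The boxes are then marked independently with probabilities $y_i$, and the mark of box $i$ is independent of $A_i$. Let $M$ be the number of marked boxes. The first part of~\eqref{eq:budget} gives
    \[
        \sum_iw_iy_i=\E\sum_i\ind{A_i\text{ and }i\text{ is marked}}\le\E\min\{k,M\}.
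    \]
    A Bernoulli variable of mean $y_i$ is distributed as $\min\{1,\Poi(-\ln(1-y_i))\}$. Hence $M$ is stochastically dominated by $\Poi(\lambda)$, and $\E\min\{k,M\}\le k-\E\pos{k-\Poi(\lambda)}$. Combining this with~\eqref{eq:splitgain} and~\eqref{eq:budget},
    \[
        \sum_iw_i\pos{q_i-p_i}\le k\Big(1-\frac1\beta\Big)+\frac{k-\E\pos{k-\Poi(\lambda)}}{\beta}\le\gamma_k(\eta).
    \]
    Inequality~\eqref{eq:gain} for a $\bD'$-optimal algorithm gives the upper bound. The bound $5k\eta$ follows from Lemma~\ref{lm:functions}(ii) and~(iv).
\end{proof}

\section{Lower bounds}

We now show that Theorem~\ref{thm:main} and Corollary~\ref{cor:regret} are exact. We also show that, to first order in $\eta$, no algorithm does better in the worst case than trusting the prior.

\begin{theorem}\label{thm:tight}
    Fix $k\ge1$ and $\eta\in(0,1)$. Consider instances with any number of boxes, additive costs, the uniform matroid of rank $k$, and $\dmax(\bD,\bD')\le\eta$. Over these instances and their $\bD$-optimal algorithms $\pi$,
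    \begin{enumerate}[(i)]
        \item the supremum of $W_\pi(\bD)-W_\pi(\bD')$ is $k\phi(\eta)$;
        \item the supremum of $W_\pi(\bD')-W_\pi(\bD)$ is $\gamma_k(\eta)$;
        \item the supremum of $\OPT(\bD')-W_\pi(\bD')$ is $k\phi(\eta)+\gamma_k(\eta)$.
    \end{enumerate}
    For $k=1$, these statements hold with $\pi=\alg_\sigma$. Furthermore,
    \begin{enumerate}[(i)]
        \setcounter{enumi}{3}
        \item for every $B<k\big(1-(1+\phi(\eta))^{-2}\big)$, there are costs and a prior $\bD$ such that every randomized algorithm has regret greater than $B$ on some $\bD'$ with $\dmax(\bD,\bD')\le\eta$.
    \end{enumerate}
    The threshold in (iv) is $(2e-O(\eta))k\eta$ as $\eta\to0$.
\end{theorem}
\begin{proof}
    Only the lower bounds remain to be proved. Let $r=\phi(\eta)$, and let $(\beta,\lambda)$ attain the maximum defining $\gamma_k(\eta)$. All values lie in $\{0,1\}$. We use three types of boxes, with the following probabilities of holding a $1$.
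    \[
    \begin{array}{c|c|c}
        \text{type}&\text{prior}&\text{truth}\\ \hline
        \mathsf A&p&q_{\mathsf A}=1-(1-p)^{1/(1+r)}\\
        \mathsf B&p&q_{\mathsf B}=1-(1-p)^{\beta}\\
        \mathsf C&0&1-e^{-\lambda/N}
    \end{array}
    \]
    Every limit below takes $N\to\infty$ first and then $p\to0$. Note that $p/q_{\mathsf A}\to1+r$ and $p/q_{\mathsf B}\to1/\beta$.

    We first check that any collection of such boxes, with at most $N$ of type $\mathsf C$, has $\dmax\le\eta$. Split a set $S$ into its type $\mathsf A$ boxes and the rest. Let $a_1,a_2$ be the prior probabilities that these two parts hold only zeros, and let $a'_1,a'_2$ be the true probabilities. Then $a_1=(a'_1)^{1+r}$, so $a_1-a'_1\in[-\eta,0]$. Also $e^{-\lambda}a_2^\beta\le a'_2\le a_2$, so $a_2-a'_2\in[0,\eta]$. Consequently,
    \[
        a_1a_2-a'_1a'_2=(a_1-a'_1)a_2+a'_1(a_2-a'_2)\in[-\eta,\eta].
    \]
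    This argument uses only that $(\beta,\lambda)\in R(\eta)$.

    To \emph{search} a group of boxes means to open them one by one until $k$ ones are held or the group is exhausted. Suppose that $\ell$ ones are missing and that each box costs $c$ and holds a $1$ with probability $\mu>0$. As the size of the group tends to infinity, the expected net gain from searching it tends to $\ell(1-c/\mu)$. If the closed boxes are identical and $0<c<\mu$ under the prior, then a $\bD$-optimal algorithm must search them. Indeed, opening one more box is strictly better than stopping when a one is missing, and strictly worse otherwise.

    (i) Take $N$ boxes of type $\mathsf A$, each of cost $p(1-p)$. Then $\pi$ searches them, so $W_\pi(\bD)\to0$ and $W_\pi(\bD')\to k(1-(1+r))=-kr$.

    (ii) Take $N$ free boxes of type $\mathsf C$ and $N$ boxes of type $\mathsf B$ of cost $p(1-p)$. Let $\pi$ break ties in favor of opening free boxes, as $\alg_\sigma$ does. It opens all type $\mathsf C$ boxes and then searches those of type $\mathsf B$. Again $W_\pi(\bD)\to0$. Under $\bD'$, the number of ones in the free boxes converges in distribution to $\Poi(\lambda)$. Hence
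    \[
        W_\pi(\bD')\to k-\frac{\E\pos{k-\Poi(\lambda)}}{\beta}=\gamma_k(\eta).
    \]

    (iii) Take $N$ boxes of each of the types $\mathsf A$, $\mathsf B$ and $\mathsf C$, with respective costs $p(1-p)$, $p(1+p)$ and $p/N$. With additive costs, $V(si,(x,v))\le V(s,x)+v$, since leaving out box $i$ loses at most $v$ in any continuation. So a $\bD$-optimal algorithm never opens a box whose cost exceeds its prior mean. It follows that $\pi$ searches only the type $\mathsf A$ boxes, and $W_\pi(\bD')\to-kr$. The strategy of part (ii) is still available, and its utility under $\bD'$ still tends to $\gamma_k(\eta)$.

    (iv) Now define type $\mathsf B$ using the pair $(\beta,\lambda)=(1+r,0)\in R(\eta)$. Take $N$ boxes, and let each independently be of type $\mathsf B$ with probability $p$ and of type $\mathsf A$ otherwise. Every outcome has the same prior $\bD$ and satisfies $\dmax(\bD,\bD')\le\eta$. Give every box the cost $c=pq_{\mathsf B}+(1-p)q_{\mathsf A}$.

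    After averaging over the types, the values are independent with mean $c$. The utility of any algorithm is at most $\sum_{i\text{ opened}}(X_i-c)$, which has mean zero. On the other hand, the benchmark can search only the type $\mathsf B$ boxes, whose number tends to infinity in probability. Thus $\liminf_{N\to\infty}\E\,\OPT(\bD')\ge k(1-c/q_{\mathsf B})$, and $c/q_{\mathsf B}\to(1+r)^{-2}$ as $p\to0$. For suitable $p$ and $N$, every algorithm therefore has average regret greater than $B$. The expansion of the threshold follows from Lemma~\ref{lm:functions}(ii).
\end{proof}

The distance $\dmax$ is also necessary for each individual pair $\bD,\bD'$, in the following sense. Given $S$ and $z$, replace each value $X_i$ by $\ind{X_i>z}$, make the boxes in $S$ free, and let the others cost $2$. The two optima of this classical instance differ by exactly $|\prod_{i\in S}F_{D_i}(z)-\prod_{i\in S}F_{D'_i}(z)|$. Conversely, applying a common nondecreasing map $[0,1]\to[0,1]$ to the values never increases $\dmax$. By Theorem~\ref{thm:main} and Lemma~\ref{lm:functions}(iv), the supremum of $|\OPT(\bD)-\OPT(\bD')|$ over all costs and all such maps lies between $\dmax(\bD,\bD')$ and $e\cdot\dmax(\bD,\bD')$.

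\section{Priors estimated from samples}

Suppose finally that $\bD'$ is unknown and that a learner receives $m$ independent samples from each $D'_i$. The learner knows the costs and the matroid, and must output an algorithm.

\begin{theorem}\label{thm:samples}
    Let $1\le k\le n$ and $\alpha,\delta\in(0,1)$.
    \begin{enumerate}[(i)]
        \item Let $D_i$ be the empirical distribution of the samples from box $i$. If
        \[
            m\ge\frac{16k\,(n\ln3+\ln(2/\delta))}{\alpha^2},
        \]
        then with probability at least $1-\delta$, every $\bD$-optimal algorithm has regret at most $\alpha$. This holds simultaneously for all cost functions and all matroids of rank $k$.
        \item Let $\alpha\le1/512$ and $\delta\le1/8$. A learner that achieves regret at most $\alpha$ with probability at least $1-\delta$ for every $\bD'$ needs $m=\Omega(k(n+\log(1/\delta))/\alpha^2)$ in the worst case, even with additive costs and the uniform matroid of rank $k$.
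    \end{enumerate}
\end{theorem}
\begin{proof}
    (i) Define
    \[
        P_z=\Big\{w\in[0,1]^n:\sum_iw_iq_i(z)\le k\Big\},\qquad
        K_\pm(z)=\max_{w\in P_z}\ \pm\sum_iw_i\big(p_i(z)-q_i(z)\big).
    \]
    The polytope $P_z$ does not depend on the samples, and by~\eqref{eq:budget} it contains the vector $w(z)$ of every algorithm. It is also closed under setting coordinates to zero. So Lemma~\ref{lm:compare} bounds the regret of every $\bD$-optimal algorithm by
    \[
        \int_0^1K_+(z)\,dz+\int_0^1K_-(z)\,dz.
    \]

    The variables $mp_i(z)$ are independent binomials with means $mq_i(z)$. Recall that $e^x-1-x\le x^2$ for $|x|\le1$. For fixed $w\in P_z$ and $\theta\in(0,1]$, we obtain
    \begin{align*}
        \E\exp\Big(\pm\theta m\sum_iw_i\big(p_i(z)-q_i(z)\big)\Big)
        &\le\exp\Big(m\sum_iq_i(z)\big(e^{\pm\theta w_i}-1\mp\theta w_i\big)\Big)\\
        &\le e^{mk\theta^2}.
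    \end{align*}
    A vertex of $P_z$ has at most one fractional coordinate, and that coordinate is determined by the others. There are thus at most $2^n+n2^{n-1}\le3^n$ vertices, and $\E e^{\theta mK_\pm(z)}\le3^ne^{mk\theta^2}$. Jensen's inequality in $z$ then gives
    \[
        \E\exp\Big(\theta m\int_0^1K_\pm(z)\,dz\Big)\le3^ne^{mk\theta^2}.
    \]
    Put $L=n\ln3+\ln(2/\delta)$ and $\theta=\sqrt{L/(mk)}\le1$. By Markov's inequality, each of the two integrals exceeds $k\theta+L/(\theta m)=2\sqrt{kL/m}$ with probability at most $\delta/2$. Since $4\sqrt{kL/m}\le\alpha$, the claim follows.

    (ii) We use nearly fair Bernoulli boxes, as in the lower bound of~\cite{ghtz} for $k=1$. We need two standard inequalities (see~\cite[Chapter~2]{tsybakov}). For distributions $P,P'$ and any event $A$, the inequalities of Pinsker and of Bretagnolle and Huber state that
    \[
        |P(A)-P'(A)|\le\sqrt{\mathrm{KL}(P\|P')/2},
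        \qquad
        P(A^c)+P'(A)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.
    \]

    Let $p=k/(8n)$ and $\tau=64\alpha/k\le1/8$. For $\nu\in\{-1,1\}^n$, let box $i$ cost $p$ and have a Bernoulli value of mean $p(1+\tau\nu_i)$. The KL divergence between the two possible distributions of a box, in either order, is at most their $\chi^2$ divergence, and hence at most
    \[
        \kappa:=6\tau^2p=\frac{3072\,\alpha^2}{kn}.
    \]
    An algorithm that opens box $i$ with probability $Q_i$ on this instance has expected utility at most $\tau p\sum_i\nu_iQ_i$. Let $n_+$ count the boxes with $\nu_i=1$. By Markov's inequality, the boxes hold $k$ or more ones with probability at most $2np/k=1/4$. Searching the boxes with $\nu_i=1$ therefore opens each of them with probability at least $3/4$, and earns at least $\frac34\tau pn_+$. Since $\tau pn=8\alpha$, the regret is at least $8\alpha Z$, where
    \[
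        Z=\frac1n\Big(\frac34n_+-\sum_i\nu_iQ_i\Big)\le1.
    \]
    So regret at most $\alpha$ requires $Z\le1/8$.

    Suppose that $m\kappa\le1/8$, and draw $\nu$ uniformly. The event that the learned algorithm opens box $i$ in a fresh run does not depend on the fresh value of box $i$. Among the variables on which it does depend, flipping $\nu_i$ affects only the $m$ samples from box $i$. By Pinsker's inequality, the flip changes the probability of this event by at most $1/4$. Hence $\E[\nu_iQ_i]\le1/8$ and $\E Z\ge3/8-1/8=1/4$. As $Z\le1$, we get $\Pr[Z>1/8]\ge1/7>\delta$, so the learner fails for some $\nu$. A successful learner must therefore have $m>1/(8\kappa)=\Omega(kn/\alpha^2)$.

    Next compare $\nu=(1,\dots,1)$ with $\nu=(-1,\dots,-1)$. Regret at most $\alpha$ requires $\frac1n\sum_iQ_i\ge5/8$ on the first instance and $\frac1n\sum_iQ_i\le1/8$ on the second. For a fixed algorithm, Pinsker's inequality shows that each $Q_i$ differs between the two instances by at most $\sqrt{n\kappa/2}<1/2$. So no fixed algorithm has regret at most $\alpha$ on both. Apply the Bretagnolle--Huber inequality to the event that the learner's output has regret at most $\alpha$ on the first instance. This gives $2\delta\ge\frac12e^{-mn\kappa}$, and so
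    \[
        m\ge\frac{\ln(1/(4\delta))}{n\kappa}=\Omega\Big(\frac{k\log(1/\delta)}{\alpha^2}\Big).
    \]
    The two lower bounds together prove (ii).
\end{proof}

\end{document}
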